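# Settling-Time Limits of Equilibrium Placement by Removal in Branching Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removal can move a subcritical branching population, conditioned on survival, from one Yaglom equilibrium to another. Arezki and Zemouche do this with a quasi-static feedback law. Under their standing assumptions, we ask how much faster a time-varying input can be. If the hazard has bounded variation and the offspring number has finite variance and can exceed one, no bounded removal law makes the age configuration settle faster than exponentially. We then study the size law under a bounded scalar gain, for exponential lifetimes and an entire offspring generating function. An interior target is reached in finite time exactly when no individual has more than two offspring. Otherwise accuracy $\epsilon$ requires time at least of order $\log\log(1/\epsilon)$. For bounded offspring laws, this order is attained at almost every target. The word "almost" cannot be dropped: at an explicit resonant target, the optimal time is asymptotic to $\log(1/\epsilon)/(3\lambda^\star)$, where $\lambda^\star$ is the target decay rate.

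**Keywords:** Bilinear control, branching processes, fundamental limitations, settling time, Yaglom limit.

## I. Introduction

The Yaglom limit describes a dying population in the event that it is still present after a long time. Arezki and Zemouche [1], building on [2], treat it as an operating point to be assigned by culling. They bound the decay rates that a Foster–Lyapunov argument can certify, and they reach a target with an integral gain law. Their error estimate [1, Prop. 3] improves without limit as the loop gain grows, because it treats the population as permanently at equilibrium. They point out that this reading is valid only for a slow loop [1, Sec. V-B]. This leaves open how fast placement can actually be.

We allow removal to depend on time and age. It may be computed from a signal independent of the population, such as the particle estimator of [1], and our lower bounds then hold for each realised input. Removal that reacts to the realised population is outside our scope.

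Two bodies of earlier work are relevant. The first is bilinear control. Ball, Marsden and Slemrod [3] show that attainable sets are typically thin, which does not decide whether a given equilibrium is attainable. The closest positive result is due to Alabau-Boussouira, Cannarsa and Urbani [4], who obtain doubly exponential convergence to the ground state of self-adjoint parabolic equations; see [5] for exact controllability. Their spectral gap condition forces quadratic growth of the eigenvalues. Ours grow linearly, and exact placement generally fails. Our construction combines their iteration with the moment method [6] and the Lebeau–Robbiano alternation of control and dissipation [7]. Our resonance is a quadratic obstruction of the kind studied in [8], here valid for all admissible inputs and long horizons.

The second is the generating-function theory of branching processes [10]. The finite-time case below is a consequence of Kendall's observation that time-dependent birth–death processes preserve geometric laws [9].

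Theorem 1 gives an explicit exponential speed limit for the age configuration when the hazard has bounded variation, and Proposition 1 gives a plant that attains it. Theorems 2–4 concern the size law under a scalar gain, with exponential lifetimes and an entire offspring generating function. For an interior target and offspring number $\xi$, they give the following.

| Offspring law and target | Optimal settling time |
|---|---|
| $\xi\le2$, every target | bounded as $\epsilon\to0$ |
| $\mathbb P(\xi\ge3)>0$, every target | $\Omega(\log\log(1/\epsilon))$ |
| the same, almost every target | $O((\log\log(1/\epsilon))^2)$ |
| the same with $\xi$ bounded, almost every target | $\Theta(\log\log(1/\epsilon))$ |
| $\mathbb P(\xi\ge4)>0$, resonant target | $\sim\log(1/\epsilon)/(3\lambda^\star)$ |

## II. Preliminaries and problem formulation

### A. Plant model

Lifetimes have law $G$, tail $\bar G$ and hazard $\mu$. Put $\mu^*=\sup\mu$ and $\mu_\infty=\liminf_{a\to\infty}\mu(a)$. A natural death produces $\xi\sim(p_n)$ newborns, with generating function $h$ and mean $m$. Removal occurs at rate $u(t,a)$ and produces none. The state $\eta_t$ is the point measure of living ages, and $Z_t$ is its mass.

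For proportional removal $u=c\mu$, the decay rate $\lambda(c)$ solves $m\int e^{\lambda a}\bar G(a)^c\,dG(a)=1$. Following [1], set
$$\Lambda=(1-p_0)\mu_\infty,\qquad c_{\max}=\Lambda/\mu^*-p_0 .$$
The letters $b$ and $C$ denote positive constants that may change from line to line. They never depend on the horizon or on the input.

### B. Standing assumptions and prior results

We keep the hypotheses of [1] throughout.

- (H1) $G$ has a continuous density, positive on $(0,\infty)$.
- (H2) $m<1$.
- (H3) $p_1>0$.
- (H4) $0<\mu_\infty\le\mu^*<\infty$.
- (H5) $p_0\mu^*<\Lambda$.
- (H6) $\mathbb E\xi^\beta<\infty$ for some $\beta>1$ with $\beta\lambda(0)>\Lambda$.

**Fact 1** ([1, Thm. 3, Prop. 1], [2, Lem. 3.1, Thm. 3.8]). *For $0\le c<c_{\max}$, the Yaglom limit $\nu_c$ exists, is quasi-stationary with rate $\lambda(c)$, and satisfies $\nu_c(Z^\beta)<\infty$. Under the constant gain $c$, the conditioned law started from any $\nu_{c'}$ with $c'<c_{\max}$ converges to $\nu_c$ exponentially in total variation. Moreover,*
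$$\lambda'(c)=\frac{\int e^{\lambda(c)a}\,\bar G^c\,|\log\bar G|\,dG}{\int a\,e^{\lambda(c)a}\,\bar G^c\,dG}.$$

**Fact 2** (Cartan's estimates [12, Lecture 11]).

1. *If $P$ is a monic polynomial of degree $n\ge1$, then $\{y\in\mathbb R:|P(y)|\le\delta^n\}$ has measure at most $C\delta$, with $C$ absolute.*
2. *Let $F$ be holomorphic on $|w|\le12$, with $|F|\le C_0$ and $\sup_{|w|\le1}|F|\ge b_0>0$. Then $\{w\in[-1,1]:|F(w)|\le\delta\}$ has measure at most $C\delta^\theta$, where $C,\theta>0$ depend only on $b_0,C_0$.*

### C. Control problem

Fix $0<c_1<c_{\max}$ and distinct $c_0,c^\star\in[0,c_1]$. The population starts with law $\nu_{c_0}$. The target is $\nu^\star=\nu_{c^\star}$, with decay rate $\lambda^\star=\lambda(c^\star)$. A *schedule* is an input $u(t,a)=c(t)\mu(a)$ with $c(\cdot)$ measurable and valued in $[0,c_1]$.

Write $P_T=\mathbb P(Z_T>0)$, and let $\varrho_T$ be the law of $\eta_T$ given $Z_T>0$. We study the error $\|\varrho_T-\nu^\star\|_{\rm TV}$ and its size marginal
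$$\mathrm{err}(T)=\sum_{n\ge1}|\varrho_T(Z=n)-\nu^\star(Z=n)|.$$
The *settling time* $T(\epsilon)$ is the infimum of those $T$ for which some schedule keeps $\mathrm{err}(t)\le\epsilon$ for all $t\ge T$.

## III. A speed limit for the age configuration

Individuals older than $T$ at time $T$ were born before control began. Their age profile retains a trace of $c_0$. Define
$$\Gamma_j(c)=j(1+c)\mu_\infty-\lambda(c)>0,\qquad \Delta_j=|\Gamma_j(c^\star)-\Gamma_j(c_0)|.$$

**Theorem 1.** *Let $\mu$ have bounded variation on $[0,\infty)$. Take $j=1$, or take $j=2$ and assume $\mathbb P(\xi\ge2)>0$ and $\mathbb E\xi^2<\infty$. Suppose that $\Delta_j>0$.*

*(i) Every schedule satisfies, for all $T\ge0$,*
$$\|\varrho_T-\nu^\star\|_{\rm TV}\ge b\,e^{\lambda^\star T}\bar G(T)^{j(1+c^\star)}=e^{-\Gamma_j(c^\star)T+o(T)}.$$

*(ii) Uniformly over measurable inputs $0\le u(t,a)\le\bar u$,*
$$\|\varrho_T-\nu^\star\|_{\rm TV}\ge\exp\bigl(-\Gamma_j(c^\star)(1+j\bar u/\Delta_j)\,T-o(T)\bigr).$$

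*Proof. Step 1: an old cohort.* Let $F_a$ be the event that at least $j$ individuals have age in $[T+a,T+a+1]$. Start the population at time $-a$ with law $\nu_{c_0}$, and use the gain $c_0$ until time $0$. On non-empty states, its law at time $0$ is $e^{-\lambda(c_0)a}\nu_{c_0}$.

The individuals counted by $F_a$ at time $T$ are the survivors among those of age $s\in[0,1]$ at time $-a$. They survive independently, with probabilities $q(s)$. Put
$$M(a)=\int_0^a\mu,\qquad V(a)=\int_0^T[u(t,a+t)-c^\star\mu(a+t)]\,dt .$$
Since $\mu$ is bounded,
$$\log q(s)=-(1+c^\star)M(a+T)-(c_0-c^\star)M(a)-V(a+s)+O(1).$$
Independence and a union bound give
$$\nu_{c_0}(\eta[0,1]\ge j)\,\inf q^j\le e^{-\lambda(c_0)a}P_T\,\varrho_T(F_a)\le\nu_{c_0}(Z^j)\,\sup q^j .$$
The moment on the right is finite by Fact 1, where we may take $\beta\ge j$. The probability on the left is positive by quasi-stationarity: within one time unit, a death can produce at least $j$ children who stay alive.

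*Step 2: comparison with the target.* The same bounds, applied to the process held at $\nu^\star$, give
$$\log\nu^\star(F_a)=\lambda^\star(a+T)-j(1+c^\star)M(a+T)+O(1).\tag{1}$$
Set $R(a)=\log[\varrho_T(F_a)/\nu^\star(F_a)]$. Bounded variation implies $M(a)=\mu_\infty a+o(a)$. Hence, uniformly in $T$ and $u$,
$$R(a)-R(0)=[\Gamma_j(c^\star)-\Gamma_j(c_0)]\,a-j(V_a-V_0)+o(a),\tag{2}$$
where $V_a$ lies between the infimum and the supremum of $V$ on $[a,a+1]$. If $|R(a)-R(0)|\ge2$, then $|R|\ge1$ at $0$ or at $a$, and so
$$\|\varrho_T-\nu^\star\|_{\rm TV}\ge\tfrac12\min\{\nu^\star(F_0),\nu^\star(F_a)\}.\tag{3}$$

*Step 3: the effect of the input.* For $0\le a''\le a'\le a+1$, Fubini's theorem gives
$$\int_0^\infty|\mu(a'+t)-\mu(a''+t)|\,dt\le\int_0^{a+1}\operatorname{Var}(\mu;[s,\infty))\,ds=o(a).$$
For a schedule, it follows that $|V_a-V_0|=o(a)$ uniformly. By (2), inequality (3) then holds for one fixed large $a$, and (1) proves (i).

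For a general input, $|V_a-V_0|\le\bar uT+o(a)$. Thus (3) holds for large $T$ with $a=KT$, whenever $K>j\bar u/\Delta_j$. Now (1) proves (ii). ∎

Because $\Gamma_2-\Gamma_1=(1+c)\mu_\infty$, the numbers $\Delta_1$ and $\Delta_2$ cannot both vanish. The theorem therefore covers every plant with a hazard of bounded variation, $\mathbb P(\xi\ge2)>0$ and finite offspring variance. For these plants, a bounded input can improve the exponent in Fact 1 by at most a constant factor.

If $\mu$ is non-constant and $\mu^*=\mu_\infty$, Fact 1 gives $\lambda'<\mu_\infty$. In that case $\Delta_1>0$ for every offspring law.

**Proposition 1** (Sharpness). *Let $\bar G(a)=(1+a)e^{-a}$, $\xi\in\{0,1\}$, $\frac12<m<1$ and $c^\star=0$. The schedule $c\equiv0$ attains the bound of Theorem 1(i), with $j=1$, up to a constant factor.*

*Proof.* Write the unconditioned birth rate as $e^{-t}y(t)$. The renewal equation reads
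$$y(t)=y_0+y_1t+m\int_0^t(t-s)y(s)\,ds,\qquad y_0\ge0,\quad y_1>0 .$$
Hence $y=k_+e^{\sqrt m\,t}+k_-e^{-\sqrt m\,t}$ with $k_+>0$, and $\lambda^\star=1-\sqrt m$.

At time $T$, the age density on $[0,T]$ is $e^{-(T-a)}y(T-a)\bar G(a)$, and the mass beyond age $T$ is at most $\bar G(T)$. This measure differs from $k_+e^{-\lambda^\star(T-a)}\bar G(a)\,da$ on $[0,\infty)$ by $O(\bar G(T))$ in total variation. Normalising gives an error $O(e^{\lambda^\star T}\bar G(T))$. ∎

## IV. Exponential lifetimes: a conserved exponent

When $\mu$ is constant, ages do not influence the future and the size law is a complete state. In Sections IV–VI we take $\mu\equiv1$ and assume that $h$ is entire. This includes bounded and Poisson offspring laws.

### A. Generating functions

Now $\lambda(c)=1-m+c$. Write $\lambda_t=\lambda(c(t))$ and
$$r(x)=\frac{h(1+x)-1-mx}{x}=\sum_{j\ge1}r_jx^j,\qquad r_j=\mathbb E\binom{\xi}{j+1}.$$
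The function $\Psi_t(x)=\mathbb E(1+x)^{Z_t}-1$ obeys the forward equation
$$\partial_t\Psi_t=x\,(r(x)-\lambda_t)\,\partial_x\Psi_t .\tag{4}$$
Therefore $\Psi_T=\Psi_0\circ\phi_T$, where $\phi_T(x)=X(T)$ and
$$\dot X(s)=X(s)\,[r(X(s))-\lambda_{T-s}],\qquad X(0)=x.\tag{5}$$
The conditioned size law has generating function $1+\Psi_T/P_T$ at the point $1+x$. Survival of one initial individual gives $P_T\ge e^{-(1+c_1)T}$.

At an equilibrium with rate $\lambda$, equation (4) shows that $\Psi$ is proportional to
$$\psi_\lambda(x)=x\exp\int_0^x\frac{r(w)}{\lambda-r(w)}\,\frac{dw}{w}.\tag{6}$$

Suppose $r_1>0$. Let $x(c)$ be the positive root of $r(x)=\lambda(c)$, and put $x_-=x(0)$ and $x_+=x(c_1)$. Define
$$\alpha(c)=\frac{r(x)}{xr'(x)}\bigg|_{x=x(c)}\in(0,1],\qquad \sigma=x_+r'(x_+).$$
By (6), $\psi_{\lambda(c)}(x)$ blows up like $(x(c)-x)^{-\alpha(c)}$. The ratio $xr'(x)/r(x)$ is the mean of $j$ under the weights $r_jx^j$. Hence $\alpha$ is strictly decreasing whenever $\mathbb P(\xi\ge3)>0$.

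Let $x_t$ solve $\dot x_t=x_t(\lambda_t-r(x_t))$ with $x_0=x(c_0)$. It stays in $[x_-,x_+]$, and $\phi_T(x_T)=x_0$. Since $\Psi_0\circ\phi_T$ is analytic along $[-1,x_T)$, Pringsheim's theorem shows that the series defining $\Psi_T$ converges there and equals it.

The input thus moves the singularity. The next lemma says that it cannot change the exponent.

**Lemma 1.** *For every schedule and all $0<\delta<\delta'$,*
$$\log\frac{\Psi_T(x_Te^{-\delta})}{\Psi_T(x_Te^{-\delta'})}=\alpha(c_0)\log\frac{\delta'}{\delta}+O\bigl((\delta'-\delta)e^{\sigma T}\bigr),\qquad \Psi_T(x_Te^{-\delta})\le\frac C\delta .$$

*Proof.* Let $X_\delta$ solve (5) from $x_Te^{-\delta}$, so that $0<X_\delta\le x_+$. The variational equation gives
$$-\partial_\delta\log X_\delta(s)=\exp\int_0^sX_\delta\,r'(X_\delta)\in[1,e^{\sigma s}].$$
Set $H(\delta)=\log(x_0/X_\delta(T))$. Then $H(0)=0$ and $1\le H'\le e^{\sigma T}$.

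On $(0,x_+]$, the function $xr'(x)$ is increasing and is Lipschitz in $\log x$. Consequently $H'$ is non-increasing, and $H'(\delta)\ge H'(0)\exp(-C\delta e^{\sigma T})$. From $\delta H'(\delta)\le H(\delta)\le\delta H'(0)$ we obtain
$$\frac1\delta-Ce^{\sigma T}\le\frac{H'(\delta)}{H(\delta)}\le\frac1\delta .$$
Now $\Psi_T(x_Te^{-\delta})=\Psi_0(x_0e^{-H(\delta)})$, so (6) yields
$$-\partial_\delta\log\Psi_T(x_Te^{-\delta})=H'(\delta)\Bigl(\frac{\alpha(c_0)}{H(\delta)}+O(1)\Bigr)=\frac{\alpha(c_0)}\delta+O(e^{\sigma T}).$$
Integration proves the first claim. The second follows from $H(\delta)\ge\delta$ and $\alpha(c_0)\le1$. ∎

### B. The lower bound

**Theorem 2.** *Let $\mu\equiv1$ and let $h$ be entire.*

*(i) If $\xi\le2$ almost surely and $0<c^\star<c_1$, some schedule makes $\mathrm{err}$ vanish after a finite time.*

*(ii) If $\mathbb P(\xi\ge3)>0$, there is $T_0$ such that every schedule satisfies*
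$$\mathrm{err}(T)\ge\exp(-T^5e^{\sigma T}),\qquad T\ge T_0 .$$
*In particular exact placement is impossible, and $T(\epsilon)\ge(\sigma^{-1}-o(1))\log\log(1/\epsilon)$.*

*Proof.* (i) If $r_1=0$, every equilibrium has size one. Otherwise (4) preserves the form $\Psi_t\propto x/(1-A_tx)$, with $\dot A_t=r_1-\lambda_tA_t$. One of the two extreme gains drives $A_t$ through $r_1/\lambda^\star$ in finite time. At that moment, switch to $c^\star$.

(ii) Suppose that the inequality fails along a sequence of schedules and times $T\to\infty$. Let $1+\Psi^\star$ be the target generating function. Put
$$\bar x=\min\{x_T,x(c^\star)\},\qquad \delta_1=T^{-2}e^{-\sigma T},\qquad n=\lceil T^4e^{\sigma T}\rceil .$$

*Step 1: the generating functions agree close to the singularity.* Let $0\le x\le\bar xe^{-\delta_1}$. Sizes up to $n$ contribute at most $\mathrm{err}(T)(1+x_+)^n=o(1)$ to $|\Psi_T(x)/P_T-\Psi^\star(x)|$.

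At $x'=\bar xe^{-\delta_1/2}$, both generating functions are at most $e^{CT}$ by Lemma 1. Also $(1+x)/(1+x')\le1-b\delta_1$. Sizes above $n$ therefore contribute at most
$$2e^{CT}(1-b\delta_1)^n\le 2e^{CT-bT^2}=o(1).$$
Since $\Psi^\star(x)\ge x$, it follows that
$$\frac{\Psi_T(x)}{P_T\Psi^\star(x)}\to1\quad\text{uniformly on }[x_-/2,\ \bar xe^{-\delta_1}].\tag{7}$$

*Step 2: their exponents must coincide.* Write $x_T=\bar xe^{v}$ and $x(c^\star)=\bar xe^{v^\star}$, so that $\min\{v,v^\star\}=0$. Apply Lemma 1 at the points $\bar xe^{-\delta}$ and $\bar xe^{-2\delta}$, both to the controlled process and to the process held at the target. For $\delta=\delta_1$ and for $\delta=T\delta_1$, relation (7) gives
$$\alpha(c_0)\log\frac{2+v/\delta}{1+v/\delta}=\alpha(c^\star)\log\frac{2+v^\star/\delta}{1+v^\star/\delta}+o(1).$$
One of the two logarithms equals $\log2$. The choice $\delta=\delta_1$ therefore forces $v/\delta_1$ and $v^\star/\delta_1$ to stay bounded. The choice $\delta=T\delta_1$ then gives $\alpha(c_0)=\alpha(c^\star)$, contradicting strict monotonicity.

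Finally, exact placement at any time could be maintained for ever by the gain $c^\star$, which the inequality excludes. ∎

## V. Schedules that attain the bound

Assume $\mathbb P(\xi\ge3)>0$ and $0<c^\star<c_1$. In this section write $\lambda=\lambda^\star$ and $\psi=\psi_\lambda$, and let $\chi$ be the inverse of $\psi$ near zero. The coordinate $z=\psi(x)$ linearises the target dynamics. A change of gain acts through
$$B(z)=\frac{\lambda}{\lambda-r(\chi(z))}=1+\sum_{k\ge1}B_k(\lambda)z^k .$$

### A. Cancelling slow modes

Choose $\rho>0$ so that, on $|z|\le2\rho$, both $\chi$ and $B$ are holomorphic and $|\chi|<x_-$. We measure the distance to the target by
$$f_t(z)=\frac{\Psi_t(\chi(z))}{\Psi_t'(0)}-z=O(z^2),\qquad |f|_\rho=\sup_{|z|\le\rho}|f(z)|.$$

**Lemma 2.** *(i) Holding the gain $c^\star$ for a time $s$ gives $f_{t+s}(z)=q^{-1}f_t(qz)$, where $q=e^{-\lambda s}$. There are $s_0,R_0$ such that, for $s\ge s_0$,*
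$$\mathrm{err}(t+s)\le C\sup_{|z|\le R_0}|q^{-1}f_t(qz)|.$$

*(ii) Let $c(t+1-s)=c^\star+w(s)$ for $0\le s\le1$. If $|f_t|_\rho\le\delta$ and $\|w\|_\infty\le\delta$, with $\delta$ small, then $f_{t+1}=f^{\rm lin}+f^{\rm rem}$, where*
$$f^{\rm lin}(z)=e^{\lambda}f_t(e^{-\lambda}z)-\sum_{k\ge1}B_kz^{k+1}\int_0^1w(s)e^{-k\lambda s}\,ds,\tag{8}$$
*and $|f^{\rm lin}|_{\rho/2}\le C\delta$, $|f^{\rm rem}|_{\rho/2}\le C\delta^2$.*

*Proof.* (i) For the constant gain, $\psi\circ\phi_s=q\psi$, which gives the formula for $f_{t+s}$.

Fix $0<\hat x<x(c^\star)$. Set $D=\{|1+x|\le1+\hat x\}$ and $R_0=\sup_D|\psi|$. Since $1+\phi_s$ is the generating function for one ancestor,
$$\sup_D|\phi_s|\le\phi_s(\hat x)+2|\phi_s(-1)|\to0 .$$
For large $s$, the function $\Psi_{t+s}=\Psi_t\circ\phi_s$ is therefore proportional on $D$ to $\psi+q^{-1}f_t(q\psi)$. Normalise it at $x=-1$, where $\psi\ne0$, and apply Cauchy's coefficient inequality on $\partial D$. This proves the estimate when its right side is small. Otherwise the estimate is trivial.

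(ii) In the variable $W=\psi(X)$, equation (5) becomes
$$\dot W=-\lambda W-w(s)\,WB(W),\qquad W(0)=z .$$
For $|z|\le\rho/2$, Gronwall's inequality gives $W(s)=e^{-\lambda s}z+O(\delta)$. Put $N(s)=\exp(-\lambda s-\int_0^sw)$. Then
$$\frac{d}{ds}\frac WN=-w\,\frac WN\,(B(W)-1),\qquad z+f_{t+1}(z)=\frac{W(1)+f_t(W(1))}{N(1)}.$$
Integrating the first identity gives
$$\frac{W(1)}{N(1)}=z-z\int_0^1w(s)\,[B(e^{-\lambda s}z)-1]\,ds+O(\delta^2).$$
Cauchy's estimate for $f_t'$ gives $f_t(W(1))/N(1)=e^\lambda f_t(e^{-\lambda}z)+O(\delta^2)$. Adding the two expansions proves the claim. ∎

**Proposition 2.** *Let $p\in\{0,1\}$, and suppose that*
$$|B_k(\lambda)|\ge\exp\bigl(-Ck\log^p(k+2)\bigr)\quad\text{for all }k\ge1.\tag{9}$$
*Then $T(\epsilon)=O((\log\log(1/\epsilon))^{1+p})$.*

*Proof. Step 1: a finite moment problem.* For real $d_1,\dots,d_n$, there is a real function $w$ with
$$\int_0^1w(s)e^{-k\lambda s}\,ds=d_k\quad(1\le k\le n),\qquad \|w\|_\infty\le C^n\max_k|d_k| .$$
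Indeed, the substitution $\theta=e^{-\lambda s}$ turns these equations into prescribed moments of orders $0,\dots,n-1$ on $[e^{-\lambda},1]$. Take the polynomial solution of degree less than $n$ and expand it in orthonormal Legendre polynomials. Their coefficient sums and supremum norms grow at most exponentially with the degree.

*Step 2: one stage.* Suppose that $|f_t|_\rho\le e^{-L}$ with $L$ large. By Cauchy's inequality, (9) and Step 1, we can cancel the coefficients of $z^2,\dots,z^{n+1}$ in (8) using
$$\|w\|_\infty\le\exp\bigl(-L+C_1n\log^p(n+2)\bigr),$$
where $C_1\ge1$ is fixed. Set $S=4C_1\log^p(L+2)$ and $n=\lfloor L/S\rfloor$. Then $\|w\|_\infty\le e^{-3L/4}$, so the gain remains in $[0,c_1]$.

After this unit of time, hold $c^\star$ until $2q=e^{-S}$. Both parts of $f_{t+1}$ vanish to second order, and $f^{\rm lin}$ vanishes to order $n+2$. By Schwarz's lemma, the new error in the norm $|\cdot|_\rho$ is at most
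$$2(2q)^{n+1}|f^{\rm lin}|_{\rho/2}+2|f^{\rm rem}|_{\rho/2}\le Ce^{-7L/4}+Ce^{-3L/2}\le e^{-4L/3}.$$
The stage lasts $O(\log^pL)$.

*Step 3: iteration.* By Lemma 2(i), an initial wait of fixed length makes $L$ large enough. After $O(\log\log(1/\epsilon))$ stages we have $|f_t|_\rho\le b\epsilon$, for any prescribed $b>0$. Each of these stages lasts $O((\log\log(1/\epsilon))^p)$. From then on, hold $c^\star$. Lemma 2(i) and Schwarz's lemma give $\mathrm{err}\le\epsilon$ at all times after $t+s_0$. ∎

### B. The control coefficients

It remains to decide for which targets (9) holds.

**Lemma 3.** *For almost every $\lambda>0$, condition (9) holds with $p=1$. If $\xi$ is bounded, it holds for almost every $\lambda>0$ with $p=0$.*

*Proof. Step 1: the general case.* By (6), $B_k$ is a polynomial in $r_1/\lambda,\dots,r_k/\lambda$. It is homogeneous of weight $k$ when $r_j$ is given weight $j$. The only possible monomials of degree at least $k-1$ in $1/\lambda$ thus have coefficients proportional to $r_1^k$ and $r_1^{k-2}r_2$.

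To find them, take $\lambda=1$ and $r(x)=x+\varepsilon x^2$, and put $z_0=x/(1-x)$. To first order in $\varepsilon$,
$$\log z=\log z_0+\varepsilon[z_0-\log(1+z_0)],\qquad B=1+z_0+\varepsilon z_0^2=1+z+\varepsilon z\log(1+z).$$
Hence $B_1=r_1/\lambda$. For $k\ge2$, $B_k$ has degree $k-1$ in $1/\lambda$, with leading coefficient
$$\frac{(-1)^k\,r_1^{k-2}r_2}{k-1}\ne0 .\tag{10}$$
Apply Fact 2(1) with $\delta=k^{-2}$, then the Borel–Cantelli lemma. After discarding the countably many zeros of the $B_k$, we obtain (9) with $p=1$.

*Step 2: singularities for bounded offspring.* Now $r$ is a polynomial of degree $d\ge2$, and $r_1,\dots,r_d>0$. Fix $\lambda>0$ such that $r-\lambda$ has simple roots, which excludes finitely many values. We have
$$z\chi'=\chi\,(1-r(\chi)/\lambda),\qquad d\log\psi=\Omega:=\frac{\lambda\,dx}{x(\lambda-r(x))}.$$
By uniqueness for this equation, $\chi$ omits the roots of $r-\lambda$. Its radius of convergence $R$ is therefore finite by Picard's theorem, and $B$ is holomorphic wherever $\chi$ is.

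Let $\zeta$ be a singular point of $\chi$ on $|z|=R$. If $\chi$ stayed bounded along a sequence in the disc tending to $\zeta$, the local existence theorem would continue it past $\zeta$. So $\chi\to\infty$ at $\zeta$, and nearby
$$\tau:=\log\frac z\zeta=\int_\infty^{\chi}\Omega=\frac{\lambda}{d\,r_d}\,\chi^{-d}\Bigl(1-\frac{d\,r_{d-1}}{(d+1)r_d}\,\chi^{-1}+\cdots\Bigr).\tag{11}$$
It follows that $1/\chi$ and $B$ are convergent series in $\tau^{1/d}$, with
$$B=-d\,\tau\Bigl(1-\frac{r_{d-1}}{(d+1)r_d}\,\chi^{-1}+\cdots\Bigr)=-d\,\tau+K\tau^{1+1/d}+\cdots,\qquad K\ne0 .$$
In particular, the singular points on the circle are isolated. Call them $\zeta_1,\dots,\zeta_N$.

This description persists on a small complex neighbourhood $U$ of $\lambda$. Away from the $\zeta_i$, this follows from holomorphic dependence of solutions on parameters. Near $\zeta_i$, formula (11) continues the solution, with a holomorphic constant of integration $\zeta_i(\lambda)$. Thus, for some $R'>\sup_{i,U}|\zeta_i|$, the function $B$ is holomorphic and uniformly bounded on the disc $|z|<R'$ cut radially outwards from the points $\zeta_i(\lambda)$.

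Deform Cauchy's coefficient integral onto the outer circle and the cuts, as in [11, Ch. VI]. The jump across each cut is a non-zero multiple of $\tau^{1+1/d}$, up to $O(\tau^{1+2/d})$. Integrating it against $\zeta_i^{-k}e^{-k\tau}\,d\tau$ gives, uniformly on $U$,
$$k^{2+1/d}B_k(\lambda)=\sum_{i=1}^N\zeta_i(\lambda)^{-k}\,[K_i(\lambda)+o(1)],\tag{12}$$
where the $K_i$ are holomorphic and do not vanish.

*Step 3: no ratio $\zeta_i/\zeta_l$ with $i\ne l$ is constant.* The map $\chi$ sends a path from $\zeta_l$ to $\zeta_i$ that avoids $0$ to a loop through $\infty$. The form $\Omega$ is holomorphic at $\infty$ and has residue $1$ at $0$. The residue theorem gives
$$\frac{\zeta_i}{\zeta_l}=\exp\Bigl(2\pi\mathrm i\sum_{x:\,r(x)=\lambda}n_x\,\frac{r(x)}{xr'(x)}\Bigr),$$
with integers $n_x$ that are locally constant in $\lambda$.

If the ratio were constant, the sum would be constant too. Continue the sum analytically as $\lambda\to0$, avoiding the critical values of $r$. The quotient $r(x)/(xr'(x))$ tends to $1$ for the root that tends to zero. It tends to $0$ for all other roots, which approach non-zero zeros of $r$. The constant is thus an integer, and $\zeta_i=\zeta_l$. This is a contradiction.

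*Step 4: small values are rare.* By Step 3, the logarithmic derivatives $\omega_i=\zeta_i'/\zeta_i$ are pairwise distinct outside a discrete subset of $U$. Let $I\subset U$ be a compact real interval avoiding that subset. For $\lambda\in I$ and large $k$, define
$$F_{k,\lambda}(w)=k^{2+1/d}\,\min_i|\zeta_i(\lambda)|^k\,B_k(\lambda+w/k),\qquad |w|\le12 .$$
By (12), these functions are uniformly bounded. Every subsequential limit as $k\to\infty$, with $\lambda$ allowed to vary in $I$, has the form $\sum_i\gamma_ie^{-\omega_iw}$, with distinct $\omega_i$ and some $\gamma_i\ne0$. No such limit is identically zero. By compactness, $\sup_{|w|\le1}|F_{k,\lambda}|\ge b$ for all large $k$ and all $\lambda\in I$.

Cover $I$ by $O(k)$ intervals of radius $1/k$, and apply Fact 2(2) with $\delta=e^{-k}$. Outside a subset of $I$ of measure $O(e^{-\theta k})$, we obtain
$$|B_k|\ge k^{-3}(eR')^{-k}.$$
The Borel–Cantelli lemma gives this bound for all large $k$, almost everywhere in $I$. The remaining coefficients are non-zero almost everywhere by Step 1. Countably many such intervals cover all but countably many $\lambda>0$. ∎

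**Theorem 3.** *Let $\mu\equiv1$, let $h$ be entire, and suppose $\mathbb P(\xi\ge3)>0$. For almost every $c^\star\in(0,c_1)$ and every $c_0\ne c^\star$,*
$$T(\epsilon)=O\bigl((\log\log(1/\epsilon))^2\bigr).$$
*If $\xi$ is also bounded, then for almost every such $c^\star$ and every $c_0\ne c^\star$,*
$$T(\epsilon)=\Theta\bigl(\log\log(1/\epsilon)\bigr).$$

*Proof.* Combine Lemma 3, Proposition 2 and Theorem 2(ii). ∎

## VI. A resonant target

By (10), $B_2=r_2/\lambda$ and $B_3=r_3/\lambda-r_1r_2/(2\lambda^2)$. At the zero of $B_3$, the linearised system loses control of one mode. Nonlinear effects cannot recover it.

**Theorem 4.** *Let $\mu\equiv1$, let $h$ be entire, and suppose $\mathbb P(\xi\ge4)>0$. Assume that $c^\star\in(0,c_1)$ satisfies*
$$\lambda^\star=\frac{r_1r_2}{2r_3}.$$
*For large $T$, every schedule has $\mathrm{err}(T)\ge b\,T^{-4}e^{-3\lambda^\star T}$, and one schedule has $\mathrm{err}(T)\le Ce^{-3\lambda^\star T}$. Hence*
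$$T(\epsilon)\sim\frac{\log(1/\epsilon)}{3\lambda^\star}.$$

*Proof. Step 1: a perfect square.* Write $\Psi_t(x)/\Psi_t'(0)=x+a_2x^2+a_3x^3+\cdots$. Equation (4) gives
$$\begin{aligned}
\dot a_2&=-\lambda_ta_2+r_1,\\
\dot a_3&=-2\lambda_ta_3+2r_1a_2+r_2,\\
\dot a_4&=-3\lambda_ta_4+3r_1a_3+2r_2a_2+r_3 .
\end{aligned}$$
In particular, $a_2$ stays in $[r_1/\lambda(c_1),r_1/\lambda(0)]$. Define
$$J=a_4-3a_2a_3+\Bigl(2+\frac{r_2^2}{12r_1r_3}\Bigr)a_2^3 .$$
Direct differentiation yields
$$\dot J=-3\lambda_tJ+r_3-r_2a_2+\frac{r_2^2}{4r_3}a_2^2=-3\lambda_tJ+r_3\Bigl(1-\frac{\lambda^\star a_2}{r_1}\Bigr)^2 .$$
Thus $J$ vanishes at the target and is positive at every other equilibrium. It stays positive along any schedule.

*Step 2: its fastest decay.* Put $K=J/a_2^3$ and $v=r_1/a_2-\lambda^\star$. Minimising over $v$ gives
$$\dot K=-3\lambda^\star K-3vK+\frac{r_3}{r_1^2a_2}\,v^2\ge-3\lambda^\star K-CK^2 .$$
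So $\frac{d}{dt}(1/K)\le3\lambda^\star/K+C$, and $K(T)\ge be^{-3\lambda^\star T}$.

*Step 3: from moments to total variation.* The solution of (5) started at $x_-/2$ decreases. Hence $\Psi_T(x_-/2)/P_T\le Ce^{(1+c_1)T}$. Split the moment sums at size $C'T$, with $C'$ large. For large $T$, the first four moments of the conditioned size law then differ from those of the target by at most
$$CT^4\,\mathrm{err}(T)+e^{-4\lambda^\star T}.$$
We may assume that this quantity is small, since otherwise the lower bound already holds. As $a_k=\mathbb E\binom{Z_T}{k}/\mathbb EZ_T$, the quantity $K$ is a smooth function of these four moments, vanishing at the target. Step 2 now gives the lower bound.

*Step 4: attainment.* The coefficients of $z^2$ and $z^3$ in $f_t$ correspond smoothly and bijectively to $(a_2,a_3)$, which obeys a closed system. Restrict $w$ to the span of $e^{-\lambda^\star s}$ and $e^{-2\lambda^\star s}$. Since $B_1B_2\ne0$, formula (8) shows that, at the target, the time-one map has an invertible derivative in $w$.

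After a long enough initial wait, the implicit function theorem therefore provides an admissible $w$ with $f_{t+1}(z)=O(z^4)$. Hold $c^\star$ afterwards and apply Lemma 2(i). ∎

**Remark 1.** Suppose $\mathbb P(\xi\ge3)>0$. The constant gain $c^\star$ settles in time asymptotic to $\log(1/\epsilon)/\lambda^\star$. Lemma 2(i) gives the upper bound. The lower bound follows from Step 3, because $a_2$ approaches its limit at exactly the rate $\lambda^\star$. Scheduling therefore gains an unbounded factor at almost every target, but exactly a factor of three at the resonance.

## VII. Numerical illustration

*Foot-and-mouth model.* The calibration in [1] has an increasing hazard with limit $0.25\ \mathrm d^{-1}$, so Theorem 1 applies with $j=1$. For $c^\star=0.11$, the values reported there give $\lambda^\star\approx0.038\ \mathrm d^{-1}$ and $\Gamma_1(c^\star)\approx0.24\ \mathrm d^{-1}$. In the long run, a tenfold reduction of the total-variation error takes on average at least about $9.6$ days, whatever the schedule.

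*One plant with both behaviours.* Take $\mu\equiv1$ and $(p_0,p_1,p_4)=(0.3,\,0.675,\,0.025)$. Then (H1)–(H6) hold, with
$$m=0.775,\qquad c_{\max}=0.4,\qquad r(x)=0.15x+0.1x^2+0.025x^3 .$$
Let $c_1=0.2$. Almost every target has settling time $\Theta(\log\log(1/\epsilon))$. The target $c^\star=0.075$ has $\lambda^\star=0.3=r_1r_2/(2r_3)$, so its settling time is asymptotic to $\log(1/\epsilon)/0.9$. It lies well inside the certifiable gain interval.

## VIII. Conclusions and prospects

The limits proved here do not depend on a choice of Lyapunov certificate. They come from three things that removal cannot erase quickly: the profile of old cohorts, the exponent of the singularity of the size generating function, and, at resonance, a positive combination of four moments.

The results have three restrictions. The accelerated schedules concern the size law for exponential lifetimes, and they use exact knowledge of the model. Sharpness of Theorem 1(i) is shown only for the non-branching plants of Proposition 1. For unbounded offspring laws, including Poisson, a gap remains between $\log\log(1/\epsilon)$ and its square.

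It remains open whether cancelling modes attains the exponent $\Gamma_1(c^\star)$ for the foot-and-mouth model. The optimal constant in Theorem 3 and a description of all exceptional targets are also open.
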